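# Small-Error Optimal Tracking Through Stops and Reversals for Three-State Driftless x-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how an optimal tracking controller with bounded inputs passes an instant at which the reference comes to rest. The system is driftless and $x$-flat with three states and two inputs, and the cost is quadratic in the output error and its rate, with matched weights. The reference lies strictly inside the input bounds and has finitely many interior stops of finite order. The initial state is close to it. We show that a stop of order $m$ adds a term of degree $2+1/(m+1)$ to the quadratic value function. At a simple reversal the degree is $5/2$, and the coefficient is given in closed form. If the lateral error at a reversal is comparable to the initial offset, the steering input has one, two or three bang arcs there, and each case occurs. If all stops are such reversals, the optimal control is unique.

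## I. Introduction

Tracking a prescribed trajectory is well understood for differentially flat systems [2]. For driftless systems such as wheeled vehicles, however, the flat parameterization is singular whenever the vehicle is at rest. This happens at every change from forward to backward motion.

Buchinger, Hartl, Ecker and Schöberl [1] recently applied Pontryagin's maximum principle (PMP) to flat systems

$$\dot x=g_1(x)u^1+g_2(x)u^2,\qquad \dim x=3, \tag{1}$$

with a cost that penalizes the output error and its derivative. For matched weights they obtain a closed-form costate, linear error dynamics on the singular arc, and a bang-singular-bang candidate. They require $u^1\neq0$, since their singular input contains the factor $1/u^1$ and their generalized Legendre-Clebsch condition contains $(u^1)^2$. Yet the reference in their own example stops and reverses at half time. This work asks what the optimal control does at such an instant, and what the instant costs.

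In feedback design, the zero-speed singularity has been handled by resetting the velocity [3] and by a relaxed quadratic program [4]. These controllers are not shown to minimize a tracking functional.

In optimal control, the stability results and sufficient conditions for bang-singular extremals in [5], [6] rest on coercivity assumptions that fail at a stop. The closest work concerns saturating singular arcs in minimum-time problems [7]. Such arcs are abandoned before they saturate, and two of them can be joined by a bang arc called a *bridge* [8]–[10]. The one-arc pattern found below is a bridge in this sense. A related creation of arcs under perturbation occurs at touch points of state constraints [11].

Here the unperturbed singular input is smooth and unsaturated, and bang arcs are created by arbitrarily small errors. We use the standard device of rescaling a thin layer, and prove that the layer around each stop is governed by a scalar convex problem. The results concern global minimizers. For initial states near a strictly admissible reference with interior stops of finite order, the contributions are

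- an expansion of the value function and the costate beyond the expressions of [1], with the sharp exponent $2+1/(m+1)$ and explicit coefficients at simple reversals;
- the arc structure at a reversal with nondegenerate lateral error, including explicit criteria for one, two and three bang arcs;
- uniqueness of the optimal control when every stop is such a reversal.

## II. Notation and Preliminaries

Dots denote derivatives in the time $t$, and primes denote derivatives in a rescaled time $s$. The letters $c,C$ stand for positive constants that may change from line to line. These constants and all symbols $O(\cdot)$, $o(\cdot)$ are uniform in the initial state and in the optimal control considered.

### A. Differential Geometry

The vector fields $g_1,g_2$ are smooth on a three-dimensional manifold $\mathcal M$, which carries a fixed Riemannian distance. We write $\mathrm L_g$ for the Lie derivative and $[g_1,g_2]$ for the Lie bracket.

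### B. Optimal Control Problem

An input is admissible if it is measurable, satisfies $|u^a|\le u^a_{\max}$, and generates a trajectory on $[0,T]$. We abbreviate the steering input and its bound by $u=u^2$ and $\Omega=u^2_{\max}$.

We use PMP for Bolza problems with fixed time and free endpoint [12]. The Hamiltonian $H$ is the running cost plus $\langle\lambda,\dot x\rangle$. The costate solves $\dot\lambda=-\partial_xH$, with $\lambda(T)$ equal to the differential of the terminal cost. An optimal input minimizes $H$ almost everywhere.

A *bang arc* is a connected component of the set where $\langle\lambda,g_2\rangle\ne0$. A *singular arc* is a nontrivial interval on which $\langle\lambda,g_2\rangle=0$.

### C. Differential Flatness

As in [1], the smooth flat output $\varphi:\mathcal M\to\mathbb R^2$ satisfies

$$\mathrm L_{g_2}\varphi=0,\qquad \det\big[\mathrm L_{g_1}\varphi,\ \mathrm L_{[g_1,g_2]}\varphi\big]\ne0. \tag{2}$$

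Let $\psi$ be the polar angle of $\mathrm L_{g_1}\varphi$, and put

$$\tau=(\cos\psi,\sin\psi),\qquad n=(-\sin\psi,\cos\psi),\qquad v=|\mathrm L_{g_1}\varphi|\,u^1 .$$

The determinant in (2) equals $-|\mathrm L_{g_1}\varphi|^2\gamma$ with $\gamma=\mathrm L_{g_2}\psi$. After reflecting the output plane if necessary, $\gamma>0$. Thus $(\varphi,\psi)$ are local coordinates, in which

$$\dot\varphi=v\tau,\qquad \dot\psi=\beta(x)v+\gamma(x)u \tag{3}$$

with a smooth function $\beta$.

## III. Problem Statement

The cost in [1] weights the error $e=y_d-\varphi(x)$, its derivative and its final value by positive definite matrices $Q$, $M$ and $\bar Q$ with $Q=\bar QM^{-1}\bar Q$. A linear change of the output, made before introducing (3), gives $M=I$. With $K$ denoting the new terminal weight,

$$J=\tfrac12e(T)^\top Ke(T)+\tfrac12\int_0^T\big(|Ke|^2+|\dot e|^2\big)\,dt .$$

Completing the square, with $e_0=e(0)$, yields

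$$J=\tfrac12e_0^\top Ke_0+\tfrac12\int_0^T|\dot e+Ke|^2\,dt. \tag{4}$$

Let $V(x_0)$ be the infimum of $J$ over all admissible inputs. The following is assumed throughout.

**Assumption.** The reference is $y_d=\varphi(x_d)$, where $x_d$ solves (1) with smooth inputs satisfying $|u_d^a|<u^a_{\max}$ on $[0,T]$. Its speed $v_d$ has exactly $N\geq1$ zeros $t_1<\dots<t_N$. They lie in $(0,T)$, and

$$v_d(t)=\alpha_j(t-t_j)^{m_j}+O(|t-t_j|^{m_j+1}),\qquad \alpha_j\neq0 .$$

We call $t_j$ a *stop* of order $m_j$. It is a *reversal* if $m_j$ is odd, and a *simple reversal* if $m_j=1$. The subscript $d$ denotes evaluation along the reference. The small parameters are

$$\delta=\operatorname{dist}(x_0,x_d(0)),\qquad d_j=\delta^{1/(m_j+1)},\qquad d=\max_jd_j .$$

The integral in (4) vanishes only if $\dot\varphi=\dot y_d+K\exp(-Kt)e_0$. At $t_j$ this velocity has the lateral component

$$\varepsilon_j=n_j^\top K\exp(-Kt_j)e_0,\qquad n_j=n_d(t_j),$$

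which we call the *lateral error*. Let $\chi_j=\operatorname{sgn}(\varepsilon_j/\alpha_j)$, with $\chi_j=1$ if $\varepsilon_j=0$, and define

$$\omega_j=\gamma(x_d(t_j))\,\Omega,\qquad \rho_j=\frac{\chi_ju_d(t_j)}{\Omega},\qquad \ell_j=\Big(\frac{|\varepsilon_j|}{|\alpha_j|\omega_j}\Big)^{1/(m_j+1)} .$$

Thus $\omega_j$ is the largest turning rate at rest, and $\rho_j\in(-1,1)$ is the signed fraction of it used by the reference. The quantity $\ell_j$ will be the time scale of the maneuver.

For $m\ge1$, $|\rho|<1$ and $k\ge0$, we introduce the *limit problem*

$$\min_\Theta\ \tfrac12\int_{\mathbb R}S^2\,ds,\qquad S=k-s^m\Theta,\quad \Theta'=U-\rho,\quad |U|\le1 . \tag{5}$$

Its value for $k=1$ is denoted by $\Gamma_m(\rho)$. We also write

$$a=1-\rho,\qquad b=1+\rho,\qquad \nu_m=2+\frac1{m+1},\qquad \rho_m^*=\frac{m-1}{m+1}.$$

The constraint in (5) then reads $-b\le\Theta'\le a$, and $\rho\ge\rho_m^*$ is equivalent to $b\ge ma$.

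## IV. Main Results

We begin with the limit problem.

**Lemma 4.1.** *Problem (5) has a unique minimizer $\Theta_k$. Among feasible functions, it is characterized by the existence of a compactly supported $Y_k$ with*

$$Y_k'=-s^mS_k,\qquad U_kY_k=|Y_k|\quad\text{a.e.} \tag{6}$$

*The supports of $Y_k$ and $S_k$ stay bounded for bounded $k$. Moreover, $\Gamma_m(\rho)>0$ and*

$$\tfrac12\int S_k^2\,ds=k^{\nu_m}\Gamma_m(\rho),\qquad \int S_k\,ds=\nu_mk^{\nu_m-1}\Gamma_m(\rho). \tag{7}$$

*If $m$ is odd and $\rho\ge\rho_m^*$, then*

$$\Gamma_m(\rho)=\frac{2(m+1)^2}{(m+2)(2m+3)}\,s_1,\qquad s_1=a^{-1/(m+1)}. \tag{8}$$

*If $m=1$ and $\rho<0$, then, with $w=\sqrt{4+3\rho}-1\in(0,1)$,*

$$\begin{gathered}\Gamma_1(\rho)=\frac{4s_2}{15(w^2+2)}\Big(1+2w^2+\frac{3s_1^2}{s_2^2}\Big),\\ s_2=\sqrt{\frac{3(2-w)}{w(w^2+2)}},\qquad s_1=\frac{w\,s_2}{2-w}.\end{gathered} \tag{9}$$

*Proof.* The case $k=0$ is trivial. Rescaling $s$ and $\Theta$ by $k^{1/(m+1)}$ reduces $k>0$ to $k=1$ and gives the first identity in (7).

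Choose $R$ with $mR^{-m-1}<\frac12\min(a,b)$. The function that equals $s^{-m}$ for $|s|\ge R$ and is affine in between is feasible and has finite cost. A minimizer exists by the Arzelà-Ascoli theorem and Fatou's lemma, and it is unique by strict convexity. Its cost is positive because $S_1(0)=1$.

Outside $[-R,R]$, approaching $s^{-m}$ at the maximal rate and then following it minimizes $|S|$ pointwise. Hence $S_1$ is supported in some interval $(-L,L)$.

The function $\Theta_1$ also minimizes the integral over $[-L,L]$ with free ends. Indeed, a feasible variation of size $\kappa$ extends to $\mathbb R$ at an extra cost $O(\kappa^3)$, so all directional derivatives of this convex functional are nonnegative. PMP now gives (6) with $Y_1(\pm L)=0$. Conversely, (6) implies

$$\int S_k(S-S_k)\,ds=\int Y_k(U_k-U)\,ds\ge0$$

for every feasible $\Theta$, so (6) is sufficient.

For $k$ near $1$ it follows that $\frac12\int_{-L}^L(k-s^m\Theta_1)^2ds\ge k^{\nu_m}\Gamma_m(\rho)$, with equality at $k=1$. Differentiating at $k=1$ and rescaling gives the second identity in (7).

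For (8), take $\Theta_1=as$ on $[-s_1,s_1]$ and $\Theta_1=s^{-m}$ elsewhere. This is feasible because $ma\le b$. Condition (6) holds with $Y_1=(1-as^{m+1})^2/(2a(m+1))$ on $[-s_1,s_1]$, and integration gives the value.

For (9), take the odd function that equals $as$ on $[0,s_1]$, $2s_1-bs$ on $[s_1,s_2]$, and $1/s$ beyond $s_2$. Put $s_3=s_2(w^2+2)/(4-w^2)$, which lies in $(s_1,s_2)$. Using $b=w(w+2)/3$, one finds

$$S_1=b(s-s_2)(s-s_3)\ \text{ on }[s_1,s_2],\qquad \int_{s_1}^{s_2}sS_1\,ds=0,\qquad s_2^{-2}<b .$$

Thus $\Theta_1$ is feasible, and the even function $Y_1$ is positive on $[0,s_1)$, negative on $(s_1,s_2)$ and zero beyond. This verifies (6). The value follows from $\Gamma_1=\frac25\int S_1\,ds$. ∎

The first main result shows that (5) governs the nonlinear problem.

**Theorem 4.2.** *Consider (1), (2) with the cost (4), under the Assumption. For all sufficiently small $\delta>0$ an optimal control exists, and*

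$$V(x_0)=\tfrac12e_0^\top Ke_0+\sum_{j=1}^N\Gamma_{m_j}(\rho_j)\,\varepsilon_j^2\,\ell_j+O(\delta^2d^2). \tag{10}$$

*For every optimal control, the bound on $u^1$ is inactive, and $u$ is singular outside $[0,C\delta]$ and the windows $|t-t_j|\le Cd_j$. The interval $[0,C\delta]$ contains at most one bang arc, which starts at $t=0$. Outside these intervals,*

$$\lambda=-(Ke+p)^\top\mathrm d\varphi,\qquad \dot e=-Ke-p,$$

*where $p=0$ after the last window and*

$$p(t)=\sum_{t_j>t}\nu_{m_j}\Gamma_{m_j}(\rho_j)\,\varepsilon_j\ell_j\exp\big(-K(t_j-t)\big)Kn_j+O(\delta d^{3/2}). \tag{11}$$

*Proof.* We first confine the minimizers to a neighborhood of the reference and write down PMP there. We then locate the bang arcs. Finally, we compare each window with (5).

*Step 1: Confinement and necessary conditions.* Put $\theta=\psi-\psi_d$. The functions $(e,\theta)$ are coordinates on a neighborhood of $x_d(t)$ whose size is uniform in $t$. In them,

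$$\dot e=\dot y_d-v\tau,\qquad \dot\theta=F:=\beta v+\gamma u-\dot\psi_d .$$

Applying the reference inputs from $x_0$ gives $V\le C\delta^2$. Consider any input with $J\le C\delta^2$. Then $\|\dot e\|_{L^2}+\|e\|_\infty=O(\delta)$. While the trajectory stays in the chart, $\theta$ is uniformly Lipschitz and $\dot e\cdot n=-v_d\sin\theta$.

If $|\theta|$ reached a small fixed level, it would exceed half that level on a preceding interval of fixed length. The integral of $v_d^2$ over such intervals has a positive lower bound, which contradicts $\|\dot e\|_{L^2}=O(\delta)$. Hence the trajectory stays in the chart and $\|\theta\|_\infty=o(1)$. Since the dynamics is affine and the running cost is convex in the bounded inputs, weak-$*$ compactness yields a minimizer.

Fix a minimizer and write its costate as $\lambda=-h^\top\mathrm d\varphi+\xi\,\mathrm d\psi$. In the moving coordinates,

$$H=\tfrac12|Ke|^2+\tfrac12|\dot e|^2+h\cdot\dot e+\xi F,\qquad h(T)=Ke(T),\quad\xi(T)=0 .$$

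The adjoint equation is linear, with bounded coefficients and a forcing term $O(|e|+|\dot e|)$. Therefore $h,\xi=O(\delta)$.

Put $q=\dot y_d+h$ and $\sigma=q\cdot n=h\cdot n-v_d\sin\theta$. The unconstrained minimizer of $H$ in $v$ is $q\cdot\tau-\beta\xi=v_d+o(1)$, so the bound on $u^1$ is inactive. Since $\partial_vH=0$, the state derivatives of $H$ may be taken at fixed $v$. This gives

$$\begin{aligned}v&=q\cdot\tau-\beta\xi,&\qquad \dot e&=-h+\sigma n+\beta\xi\tau,\\ \dot h&=-K^2e-\xi\,\partial_eF,& \dot\xi&=v\sigma-\xi\,\partial_\theta F .\end{aligned} \tag{12}$$

In particular, $\dot h=O(\delta)$ and $v$ is uniformly Lipschitz. Set $\mu=\exp\int_0^t(\partial_\theta F+\beta\sigma)\,dt'$ and $\eta=-\mu\xi$. Then $\mu$ and $1/\mu$ are uniformly bounded and Lipschitz, and

$$\dot\eta=-\mu\,(q\cdot\tau)\,\sigma,\qquad u=\Omega\operatorname{sgn}\eta\ \text{ where }\eta\ne0 . \tag{13}$$

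*Step 2: Location of the bang arcs.* Remove the intervals $|t-t_j|<Rd_j$ from $[0,T]$, where $R$ is a large constant. On the remaining $N+1$ *outer intervals*, define

$$\vartheta=\arctan\frac{h\cdot n_d}{v_d+h\cdot\tau_d},\qquad D=\theta-\vartheta .$$

Near $t_j$ we have $|\vartheta|\le C\delta|t-t_j|^{-m_j}$ and $|\dot\vartheta|\le C\delta|t-t_j|^{-m_j-1}$. Away from the stops, both are $O(\delta)$. Thus $D=o(1)$.

Since $\dot\theta=\gamma_d(u-u_d)+o(1)$ and $|u_d|<\Omega$, we can fix $R$ and $c_0>0$ such that $\pm\dot D\ge c_0$ whenever $u=\pm\Omega$. Now (13) gives

$$\dot\eta=\tfrac12\mu|q|^2\sin2D,\qquad \frac{d}{dt}(\eta D)\ge\tfrac12\mu|q|^2D\sin2D+c_0|\eta|\ge0 . \tag{14}$$

Each outer interval therefore splits into three consecutive parts, on which $\eta D$ is negative, zero and positive. The first and last parts may be empty, and each lies in a single bang arc. On the first part $|D|$ decreases, and on the last it increases, at a rate of at least $c_0$. The length of either part is thus at most $|D|/c_0=o(1)$, with $D$ evaluated at the adjacent end of the outer interval.

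Consequently the middle part is nontrivial, and (14) forces $\eta=D=\sigma=0$ there. We have $D(0)=O(\delta)$, so the initial bang arc has length $O(\delta)$. Since $\eta(T)=0$, there is no terminal bang arc.

We claim that $\theta(t_j)=O(d_j)$. Let $t^\pm=t_j\pm Rd_j$. By the splitting, $\eta D\ge0$ at $t^-$ and $\eta D\le0$ at $t^+$. Suppose that $\theta(t_j)=Ad_j$ with $A$ large. Then $\theta\ge Ad_j/2$ on $[t^-,t^+]$ and $D(t^\pm)>0$, so $\eta(t^+)\le0\le\eta(t^-)$. On the other hand, (13) gives

$$\eta(t^+)-\eta(t^-)=\int_{t^-}^{t^+}\Big(\tfrac12\mu v_d^2\sin2\theta+O(\delta d_j^{m_j})\Big)dt\ge(cA-C)\,\delta^2 .$$

Hence $A$ is bounded. Negative values of $\theta(t_j)$ are treated in the same way, which proves the claim.

It follows that $D(t^\pm)=O(d_j)$. So $\eta$ and $\sigma$ vanish outside $[0,C\delta]$ and the windows $|t-t_j|\le Cd_j$. On these intervals, $\theta=O(\delta)$ and $\theta=O(d_j)$, respectively. The definition of $\sigma$ and (13) then give

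$$\|\sigma\|_\infty=O(\delta),\qquad\|\sigma\|_{L^1}=O(\delta d),\qquad\|\xi\|_\infty=O(\delta^2). \tag{15}$$

Put $p=h-Ke$. By (12), $\dot p=Kp-\sigma Kn+O(|\xi|)$ and $p(T)=0$. Hence $p=0$ after the last window, and

$$p(t)=\int_t^T\exp\big(-K(t'-t)\big)Kn\,\sigma\,dt'+O(\delta^2)=O(\delta d). \tag{16}$$

Thus $\dot e+Ke=\sigma n+O(\delta d)$. With (4) and (15), this yields

$$\begin{aligned}h&=K\exp(-Kt)e_0+O(\delta d),\\ V&=\tfrac12e_0^\top Ke_0+\tfrac12\int_0^T\sigma^2dt+O(\delta^2d^2).\end{aligned} \tag{17}$$

*Step 3: Comparison with the limit problem.* Fix $j$ and omit this index from $m,\alpha,\omega,\chi,\rho$. Choose a scale $r\in[c\delta,C\delta]$, for instance $r=\delta$. Define $\ell$ by $|\alpha|\omega\ell^{m+1}=r$, put $k=|\varepsilon_j|/r$, and set

$$t=t_j+\ell s,\qquad\theta=\chi\omega\ell\,\Theta,\qquad u=\chi\Omega\,U,\qquad\eta=\chi\mu(t_j)|\alpha|\ell^{m+1}r\,Y. \tag{18}$$

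Let $S=k-s^m\Theta$. Fix $L$ such that $(-L,L)$ contains the rescaled window and the support of $Y_k$. On $[-L,L]$ the functions $\Theta$ and $Y$ are bounded, and (17) gives

$$q\cdot\tau=\alpha\ell^m\big(s^m+O(d)\big),\qquad\sigma=\chi\operatorname{sgn}(\alpha)\,r\,\big(S+O(d)\big).$$

Therefore

$$\Theta'=U-\rho+O(d),\qquad Y'=-s^mS+O(d),\qquad UY=|Y|,\qquad Y(\pm L)=0 .$$

Integration by parts over $[-L,L]$ yields

$$\begin{aligned}I_1&:=\int S_k(S-S_k)\,ds=\int Y_k(U_k-U)\,ds+O(d)\ge-Cd,\\ I_2&:=\int S(S_k-S)\,ds=\int Y(U-U_k)\,ds+O(d)\ge-Cd.\end{aligned}$$

Since $I_1+I_2=-\|S-S_k\|_{L^2}^2\le0$, both integrals are $O(d)$. Their sum and difference give

$$\|S-S_k\|_{L^2}^2=O(d),\qquad\|S\|_{L^2}^2-\|S_k\|_{L^2}^2=O(d). \tag{19}$$

By (7), the integrals over the $j$-th window are

$$\begin{aligned}\tfrac12\int\sigma^2dt&=\Gamma_m(\rho)\,\varepsilon_j^2\ell_j+O(\delta^2d^2),\\ \int\sigma\,dt&=\nu_m\Gamma_m(\rho)\,\varepsilon_j\ell_j+O(\delta d^{3/2}).\end{aligned}$$

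The initial interval contributes $O(\delta^3)$ to $\int\sigma^2dt$, and $\delta\le d^2$. Substitution into (17) and (16) proves (10) and (11). ∎

If all stops are simple reversals, (10) becomes the closed formula

$$V(x_0)=\tfrac12e_0^\top Ke_0+\sum_{j=1}^N\frac{\Gamma_1(\rho_j)}{\sqrt{|\alpha_j|\omega_j}}\,|\varepsilon_j|^{5/2}+O(\delta^3),$$

with $\Gamma_1$ given by (8) and (9). For any orders, applying (10) to a stop of maximal order shows that $V$ is not $C^3$ near $x_d(0)$. The costate of [1] is exact on the last singular arc. On earlier singular arcs, the term $p$ anticipates the stops that lie ahead.

The second main result describes the control inside a window. For a simple reversal with $u_d(t_j)=0$, we need the quantities

$$A_1=\frac{\ddot v_d}{\dot v_d},\qquad A_2=\frac{\chi_j\dot u_d}{\Omega},\qquad A_3=\frac{\chi_j\Omega\,\mathrm L_{g_2}\gamma}{\gamma},\qquad\Lambda_j=3A_2+A_3-A_1,$$

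evaluated on the reference at $t_j$.

**Theorem 4.3.** *In the setting of Theorem 4.2, fix $c_*>0$. Let $t_j$ be a reversal of order $m$ with $|\varepsilon_j|\ge c_*\delta$, and let $\delta>0$ be sufficiently small, depending on $c_*$. Then every optimal control has between one and three bang arcs in the window at $t_j$. They are consecutive and join two singular arcs. More precisely:*

1. *If $\rho_j>\rho_m^*$, there is exactly one bang arc, with $u=\chi_j\Omega$. Its ends are $t_j\pm(s_1+o(1))\ell_j$, with $s_1$ from (8).*
2. *If $\rho_j<\rho_m^*$, there are exactly three, with the values $-\chi_j\Omega,\ \chi_j\Omega,\ -\chi_j\Omega$. Their ends are $t_j\pm(s_i+o(1))\ell_j$, $i=1,2$. The numbers $0<s_1<s_2$ depend only on $m$ and $\rho_j$, and are given by (9) if $m=1$.*
3. *If $m=1$, $\rho_j=0$ and $\Lambda_j\ne0$, there are exactly two. One has $u=\chi_j\Omega$ and the ends $t_j\pm(1+o(1))\ell_j$. The other has $u=-\chi_j\Omega$ and length $o(\ell_j)$. The short arc comes first if $\Lambda_j>0$ and last if $\Lambda_j<0$.*

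*If every stop is a reversal with $|\varepsilon_j|\ge c_*\delta$, the optimal control is unique.*

The appendix contains the proof.

For $m=1$ and $u_d(t_j)\ne0$, the reference path has an ordinary cusp, and the alternative has a geometric meaning. In the frame $(\tau_d,n_d)(t_j)$, the ideal output $y_d-\exp(-Kt)e_0$ has, to leading order, the velocity

$$\big(\alpha_j(t-t_j),\ \ \varepsilon_j+\alpha_j\dot\psi_d(t_j)(t-t_j)^2\big).$$

The corresponding curve crosses itself exactly when $\rho_j<0$. Thus an error that opens the cusp into a hairpin produces one bang arc, and an error that closes it into a loop produces three.

## V. Example

Consider the steerable axle of [1], with $g_1=\sin x^3\,\partial_{x^1}+\cos x^3\,\partial_{x^2}$ and $g_2=\partial_{x^3}$. Ordering the output as $\varphi=(x^2,x^1)$ gives $\psi=x^3$, $\beta=0$ and $\gamma=1$. The data used there are $K=10I$, $T=5$, $u^1_{\max}=\Omega=10$, and

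$$x_d^1=2\cos(2\pi t/5),\qquad x_d^2=\sin(\pi t/5).$$

With $\phi=\pi t/5-\pi/2$, this path is realized by $x_d^3=-\arctan(8\cos\phi)$ and

$$v_d=-\frac\pi5\sin\phi\,\sqrt{1+64\cos^2\phi},\qquad u_d=\frac{8\pi\sin\phi}{5(1+64\cos^2\phi)} .$$

Both inputs are smaller than $6$ in modulus. The only stop is a simple reversal at $t_1=5/2$, with $\alpha_1=-\sqrt{65}\,\pi^2/25$, $\rho_1=0$ and $n_1=(8,1)/\sqrt{65}$. Hence

$$V(x_0)=5|e_0|^2+\frac{8\,|\varepsilon_1|^{5/2}}{15\sqrt{10|\alpha_1|}}+O(\delta^3),\qquad\varepsilon_1=10\exp(-25)\,n_1\cdot e_0 .$$

Here $A_1=A_3=0$ and $\dot u_d(t_1)>0$, so $\Lambda_1$ has the sign of $\chi_1$. For small $\delta$ and $|\varepsilon_1|\ge c_*\delta$, the optimal control is therefore unique. After a possible initial bang arc, its steering input is singular, then $-10$, then $+10$, and then singular again.

The factor $\exp(-25)$ makes the effect tiny on this horizon. If the problem starts at a later time $t_0<5/2$, for instance after a disturbance, the factor becomes $\exp(-10(5/2-t_0))$.

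For an ordinary cusp, take $v_d=t-5/2$ and $u_d=7\Omega/12$. One sign of the lateral error gives a single bang arc, with $s_1=\sqrt{12/5}$ and $\Gamma_1\approx0.826$. The other gives three, with $s_1=2/3$, $s_2=2$ and $\Gamma_1=176/405\approx0.435$.

The limit problem also shows the benefit of anticipation. For $m=k=1$ and $\rho=0$, the counterpart of the switching rule of [1] follows $\Theta=1/s$ whenever possible and otherwise applies $U=\operatorname{sgn}(sS)$. It produces $\Theta=|s|-2$ on $[-1,1+\sqrt2]$, at the cost $(23+16\sqrt2)/15$. The optimal solution instead reverses the steering at $s=-1$ and costs $8/15$, which is smaller by a factor of about $5.7$.

## VI. Conclusion

Near a strictly admissible reference, an interior stop of finite order acts on the tracking problem of [1] through a scalar convex problem. That problem determines a fractional-order term in the value function and an anticipating term in the costate. At reversals with nondegenerate lateral error, the singular arc is interrupted by at most three bang arcs.

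We have not counted the arcs at stops of even order or when $\varepsilon_j=o(\delta)$, although Theorem 4.2 covers these cases. On the threshold $\rho_j=\rho_m^*$, the exact number remains undetermined if $m\ge3$ or $\Lambda_j=0$.

## Appendix

*Proof of Theorem 4.3.* Use the scaling (18) with $r=|\varepsilon_j|$, so that $k=1$ and $\ell=\ell_j$. Constants may now depend on $c_*$. By (19) and the uniform Lipschitz bound, $\Theta\to\Theta_1$ uniformly on $[-L,L]$ as $\delta\to0$. Hence also $Y\to Y_1$ uniformly.

*Step 1: The center of the window.* Since $m$ is odd, uniqueness in Lemma 4.1 shows that $\Theta_1$ is odd and $Y_1$ is even.

Suppose that $Y_1(0)\le0$. As $S_1(0)=1$, (6) makes $Y_1$ negative for small $s>0$. As long as it stays negative, $\Theta_1=-bs$ and $Y_1'<0$. This contradicts the compactness of its support, so $Y_1(0)>0$.

Put $z=(m/b)^{1/(m+1)}$ and enlarge $L$ so that $L>z$. We can fix $s_0\in(0,z)$ such that, for small $\delta$,

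$$Y\ge c\quad\text{and}\quad Y_1\ge c\qquad\text{on }[-s_0,s_0]. \tag{20}$$

*Step 2: Counting the arcs.* On $s_0\le|s|\le L$, the angle $\vartheta$ is well defined. Put $Z=\vartheta/(\chi\omega\ell)$. The first identity in (14) holds here, so $Y'$ has the sign of $\Theta-Z$.

Since $\xi u=-\Omega|\xi|$, equations (12) and (15) show that $\dot h$ is Lipschitz with constant $O(\delta)$. Thus

$$q_1:=\frac{v_d+h\cdot\tau_d}{\alpha\ell^m}\to s^m,\qquad q_2:=\frac{h\cdot n_d}{r\operatorname{sgn}\varepsilon_j}\to1$$

in $W^{2,\infty}(-L,L)$. It follows that $Z=q_2/q_1+O(\ell^2)\to s^{-m}$ in $W^{2,\infty}$ on $s_0\le|s|\le L$.

Let $f_\pm(s)$ be the value of $\chi F/\omega$ along the trajectory when $U$ is replaced by $\pm1$. Then $f_-\le\Theta'\le f_+$. Also $f_+\to a$ and $f_-\to-b$, with Lipschitz constants $O(\ell)$. Hence

$$G:=Z'-f_-\ \to\ b-m|s|^{-m-1}\qquad\text{in }W^{1,\infty}.$$

On each side of the origin, $G$ is therefore strictly increasing in $|s|$ and has exactly one zero $z_\pm\to\pm z$. Moreover, $(\Theta-Z)'\ge-G$, with equality where $Y<0$.

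Let $(s_-,s_+)$ be the component of $\{Y>0\}$ that contains $[-s_0,s_0]$. Any other component would contain an interior maximum of $Y$. This is impossible, because $(\Theta-Z)'=f_+-Z'>0$ there.

A component of $\{Y<0\}$ to the right of $s_+$ contains a minimum of $Y$. At that point, $\Theta=Z$ and $G\le0$, so the minimum lies in $(s_+,z_+]$. There are two cases.

- If $s_+\ge z_+$, there is no such component, and $Y=0$ on $[s_+,L]$.
- If $s_+<z_+$, then $\Theta-Z$ is strictly increasing on $[s_+,z_+]$. It is negative at $s_+$, since otherwise a second positive component would start there. So a negative component starts at $s_+$. It is the only one, because $\Theta-Z$ has at most one zero in $[s_+,z_+]$.

The reflection $(\Theta,Z,Y)(s)\mapsto(-\Theta,-Z,Y)(-s)$ treats the left side. Thus there are at most three bang arcs, they are consecutive, and

$$\text{a left side arc exists}\iff s_->z_-,\qquad\text{a right side arc exists}\iff s_+<z_+. \tag{21}$$

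The same argument applies to $(\Theta_1,Y_1)$ with $Z=s^{-m}$. So there are $0<s_1\le s_2$ such that $Y_1>0$ for $|s|<s_1$, $Y_1<0$ for $s_1<|s|<s_2$, and $Y_1=0$ beyond.

These signs pass to $Y$ on compact subsets. The arcs of $Y$ cannot extend further in the limit, because $\Theta_1'<a$ for $|s|>s_1$ and $\Theta_1'>-b$ for $|s|>s_2$. Hence $s_\pm\to\pm s_1$, and the outer ends of the side arcs tend to $\pm s_2$.

If $b>ma$, then (8) gives $s_1^{m+1}=1/a>m/b$, so $s_1>z$. If $b<ma$, then $\Theta_1(s_1)=as_1$ and $Y_1'(s_1)\le0$ give $s_1^{m+1}\le1/a<m/b$. In that case $s_1<z$, and therefore $s_1<s_2$. Together with (21), this proves statements 1 and 2.

*Step 3: The threshold case.* Let $m=1$ and $\rho=0$. Then $s_1=s_2=z=1$, $\delta=O(\ell^2)$ and $\dot x_d(t_j)=0$. We compute $s_\pm-z_\pm$ to first order in $\ell$.

Center the scaling at the zero $t_*=t_j+O(\ell^2)$ of $v_d+h\cdot\tau_d$, and take $r=|h\cdot n_d|(t_*)=|\varepsilon_j|(1+o(1))$. This changes $s$ by $o(1)$ and preserves the conclusions of Step 2. Taylor expansion gives, in $C^1$ and with a bounded number $B$,

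$$q_1=s\big(1+\tfrac12A_1\ell s\big)+O(\ell^2),\qquad q_2=1+B\ell s+O(\ell^2).$$

Hence $Z=1/s+(B-\frac12A_1)\ell+O(\ell^2)$ in $C^1$ for $|s|\ge s_0$.

In the window, $e$, $v-v_d$ and $x_d(t)-x_d(t_j)$ are $O(\ell^2)$. Since $\partial_\theta=g_2/\gamma$, we obtain

$$f_\pm=\pm(1+A_3\ell\,\Theta)-A_2\ell s+O(\ell^2).$$

Solving $G=0$ gives

$$z_\pm=\pm1-\tfrac12(A_2+A_3)\ell+o(\ell). \tag{22}$$

Put $\kappa=\Theta(0)-(B-\frac12A_1)\ell$ and $\zeta_\pm=s_\pm\mp1$. These three numbers tend to zero. Let $\mathcal R$ denote any term of size $O(\ell^2+\kappa^2+\zeta_+^2+\zeta_-^2)$, and set

$$P(s)=\kappa+s-\frac1s+\tfrac12(A_3-A_2)\ell s^2 .$$

On $[s_-,s_+]$ we have $\Theta'=f_+$ and $\mu/\mu(t_j)=1+A_3\ell s+O(\ell^2)$. By (13),

$$Y'=\frac{\mu}{\mu(t_j)}\,q_1(q_1\Theta-q_2)+O(\ell^2)=\big(1+(A_1+A_3)\ell s\big)s^2P(s)+\mathcal R .$$

On the part of this interval where $|s|\ge s_0$, we also have $\Theta-Z=P+\mathcal R$.

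We claim that $(\Theta-Z)(s_\pm)=\mathcal R$. If $s_+\ge z_+$, then $Y'(s_+)=0$, so $\Theta-Z$ vanishes at $s_+$. Otherwise, it vanishes at the minimum of $Y$ in $(s_+,z_+]$, and up to that point its derivative is $-G=O(z_+-s_+)$. Its value at $s_+$ is then $O((z_+-s_+)^2)=\mathcal R$, by (22). The left end is analogous.

The claim and the identity $\int_{s_-}^{s_+}Y'\,ds=0$ give the three equations

$$\begin{aligned}\kappa+2\zeta_\pm+\tfrac12(A_3-A_2)\ell&=\mathcal R,\\ \tfrac23\kappa+\tfrac15(A_3-A_2)\ell-\tfrac4{15}(A_1+A_3)\ell&=\mathcal R .\end{aligned}$$

Their linear part in $(\kappa,\zeta_+,\zeta_-)$ is invertible. Since these unknowns tend to zero, they are $O(\ell)$, and $\mathcal R=O(\ell^2)$. Solving gives $\zeta_\pm=\frac1{10}(A_2-3A_3-2A_1)\ell+O(\ell^2)$. By (22),

$$s_\pm-z_\pm=\tfrac15\Lambda_j\,\ell+o(\ell).$$

Statement 3 now follows from (21).

*Step 4: Uniqueness.* Let every stop be a reversal with $|\varepsilon_j|\ge c_*\delta$. Consider two optimal solutions, mark the second by a tilde, and let $\Delta$ denote the second minus the first. Let $(h,\xi)$ be the costate of the first. Expanding $J$, integrating by parts with (12), and dropping the nonnegative terminal term gives

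$$0\ge\int_0^T\Big(\tfrac12|K\Delta e|^2+\tfrac12|\Delta\dot e|^2+E_1+E_2\Big)dt,$$

where

$$E_1=(\dot e+h)\cdot\Delta\dot e+v\sigma\Delta\theta,\qquad E_2=\xi\big(\Delta F-\partial_eF\cdot\Delta e-\partial_\theta F\,\Delta\theta\big).$$

We have $\Delta\dot e=v\tau-\tilde v\tilde\tau$ and $\Delta\theta=o(1)$, so $|\Delta\dot e|^2\ge c(|\Delta v|^2+v^2|\Delta\theta|^2)$. Using $\dot e+h=\sigma n+\beta\xi\tau$, $\xi\Delta u=|\xi||\Delta u|$ and (15), we obtain

$$\begin{aligned}E_1&=-\beta\xi\Delta v+O\big(\delta|\Delta v||\Delta\theta|+\delta|v||\Delta\theta|^2+\delta^2|\Delta\theta|^2\big),\\ E_2&=\beta\xi\Delta v+\tilde\gamma|\xi||\Delta u|+O\big(\delta^2(|\Delta e|^2+|\Delta v|^2+|\Delta\theta|^2)\big).\end{aligned}$$

Young's inequality then yields

$$\mathcal N:=\int_0^T\big(|\Delta e|^2+|\Delta v|^2+v^2|\Delta\theta|^2+|\xi||\Delta u|\big)\,dt\le C\delta^2\int_0^T|\Delta\theta|^2dt. \tag{23}$$

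Let $W_j=\{|t-t_j|\le s_0\ell_j\}$, and let $W_j^\circ$ be the part of $W_j$ where $|t-t_j|\ge s_0\ell_j/2$. Outside $\bigcup_jW_j$, and also on each $W_j^\circ$, we have $|v|\ge c\delta/d$. These sets therefore contribute at most $Cd^2\mathcal N$ to the right side of (23).

On $W_j$, Gronwall's inequality, started from a point of $W_j^\circ$ where $|\Delta\theta|$ is smallest, gives

$$\sup_{W_j}|\Delta\theta|^2\le\frac C{\ell_j}\int_{W_j^\circ}|\Delta\theta|^2dt+C\ell_j\int_{W_j}\big(|\Delta e|^2+|\Delta v|^2+|\Delta u|\big)\,dt .$$

By (18) and (20), $|\xi|\ge c\delta^2$ on $W_j$. Multiplying the last inequality by $\delta^2\ell_j$ thus shows that $W_j$ also contributes at most $Cd^2\mathcal N$.

Hence $\mathcal N\le Cd^2\mathcal N$, and $\mathcal N=0$ for small $\delta$. It follows that $\Delta e$, $\Delta v$ and $\Delta\theta$ vanish. Since $\gamma>0$, also $\Delta u=0$ almost everywhere. ∎
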